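# Minimax Limits of Top-K Retrieval in Two Tower Recommendation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large recommender systems use a two tower model to pass $K$ of their $N$ items to a ranker. The existing guarantee on the probability of missing a user's best item is $N/K$ times a regression rate. We determine the best possible guarantee, up to logarithms, when the user distribution is known and the $n$ ratings have bounded conditional variance and concern uniformly sampled items, with $4K\le N\le n$. The embedding dimension $p\ge2$ is fixed, the user tower is $\beta$-Hölder on a set of dimension $d_u$, and the item embeddings are bounded but otherwise free. For a small margin $\Delta$, the minimax miss probability is of order
$$\min\Big\{1,\ \frac Nn\Big[\Delta^{-2-\frac{d_u}{2\beta}}+\frac1K\big(\Delta K^{\frac2{p-1}}\big)^{-2-\frac{d_u}{\beta}}\Big]\Big\}.$$
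A longer list first helps faster than $1/K$. It stops helping once it has, in effect, halved the user dimension. We also determine the minimax score loss of a list without a margin. That result extends to Hölder item towers of intrinsic dimension $d_i\ge\max\{d_u/2,p-1\}$ when $K^{2\beta/d_i}\le n/N$. The lower bounds hold for binary ratings.

## 1 Introduction

A two-stage recommender first retrieves a short list of candidates and then ranks them with a more expensive model. Retrieval commonly uses a two tower model, which scores a user and an item by the inner product of their embeddings. An item omitted at this stage cannot be recovered later, so one wants to know how far a longer list can make up for scarce ratings.

Jaiswal [1] studies two tower models whose towers are $\beta$-Hölder on sets of intrinsic dimensions $d_u$ and $d_i$. With $d_{ui}=\max\{d_u,d_i\}$, Theorem 4.5 of that paper bounds the squared error of a neural estimator by $n^{-2\beta/(2\beta+d_{ui})}\log^2n$. Its Theorem 4.6 turns this into a bound on the probability of missing the relevant item under a margin $\Delta$. The strongest form, given in the appendix of [1], is
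$$\frac{N}{K\Delta^2}\,O\big(n^{-2\beta/(2\beta+d_{ui})}\big). \tag{1}$$
This suggests that retrieval inherits the regression rate and that its risk falls in proportion to $1/K$. No lower bound is given there.

**Contributions:** We prove matching lower and upper bounds, up to logarithms. We assume a known user distribution, uniform exposure of items, bounded conditional variance, fixed embedding dimension $p\ge2$, and $4K\le N\le n$.

For free item embeddings and small $\Delta$, Theorem 4.7 gives the minimax miss probability displayed in the abstract. It differs from (1) in three ways.

- The dependence on the sample size improves to $1/n$, and no further.
- For short lists, the risk falls like $K^{-1-\frac{2}{p-1}(2+d_u/\beta)}$.
- Beyond an explicit length $K_*$, which does not depend on $N$ or $n$, the order of the risk is constant up to $K=N/4$.

Thus the number of ratings needed per item falls from $\Delta^{-2-d_u/\beta}$ to $\Delta^{-2-d_u/(2\beta)}$ and then stays there. The first number is the cost of estimating a smooth function. The second is the cost of testing whether it is zero.

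Theorem 4.8 drops the margin and measures the score lost by restricting a user to the list. Its minimax order is
$$\Big(\frac{N}{nK^{d_u/(2d_i)}}\Big)^{\frac{2\beta}{4\beta+d_u}}+K^{-\frac2{p-1}}\Big(\frac N{nK}\Big)^{\frac{\beta}{2\beta+d_u}}.$$
This holds for free item embeddings (read $d_i=\infty$). It also holds for Hölder item towers when $d_i\ge\max\{d_u/2,p-1\}$ and $K^{2\beta/d_i}\le n/N$.

The lower bounds apply to every procedure, including that of [1]. The upper bounds use a new procedure and need no incoherence or condition number assumption.

## 2 Prior Work

**Two Tower Models:** The closest work is [1], which builds on the approximation theory of Nakada and Imaizumi [2]. Nakada and Cai [3] obtain minimax rates for pairwise concordance with smooth two tower scores. That criterion has no candidate budget. Weller et al. [4] and Bangachev et al. [5] study the dimension needed to represent given relevance patterns with a margin. We study the number of noisy ratings needed to learn a list.

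**Learning Actions and Lists:** Jedra et al. [6] give nearly minimax guarantees for choosing one action per context in well-conditioned, incoherent low-rank bandits. Fast rates under margin conditions are classical in classification [7], and Chzhen [8] derives such rates for top-$K$ plug-in rules. Charikar and Pabbaraju [9] characterize list learnability. We know of no earlier result giving the sharp dependence on list length in the model of [1].

**Techniques:** The exponents $\beta/(2\beta+d)$ and $2\beta/(4\beta+d)$ are those of nonparametric estimation [10] and testing [11]. Our first lower bound uses Ingster's mixture method. Both lower bounds use the device of placing small mass on the difficult users, as in [7].

The factor $K^{-2/(p-1)}$ comes from polytope approximation, due to Dudley [12] and Bronshtein and Ivanov [13]. We prove the local version we need with Minty's change of variables [14]. We also use barycentric spanners [15], split-sample estimates of quadratic functionals [16], medians over batches [17], and Smolyak's decomposition [18].

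Cao, Liang and Valiant [19] show that one factor of a low-rank matrix can be learned from data too sparse to learn the other. Lemma 4.4 has the same theme, with a guarantee for every item. Describing users through their scores on a few anchor items is also an existing idea; see, for example, [20].

## 3 Preliminaries

As in [1], the Hölder norm of a $\lfloor\beta\rfloor$ times continuously differentiable function on $[0,1]^D$ is
$$\|\phi\|_{\mathcal H}=\max_{|\alpha|<\beta}\sup|\partial^\alpha\phi|+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne x'}\frac{|\partial^\alpha\phi(x)-\partial^\alpha\phi(x')|}{\|x-x'\|_\infty^{\beta-\lfloor\beta\rfloor}}.$$
Fix $\beta,M>0$ and $A\ge1$. A subset of $[0,1]^D$ has *dimension at most $d$* if, for every $h\in(0,1]$, it is covered by at most $Ah^{-d}$ sup-norm balls of radius $h$. This is a uniform version of the Minkowski condition in [1]. Every subset of $[0,1]^d\times\{0\}^{D-d}$ satisfies it.

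We use three standard facts.

- **(F1)** On a set of diameter at most $2h$, the function $\phi$ is within $Ch^\beta\|\phi\|_{\mathcal H}$ of a polynomial of degree at most $\lfloor\beta\rfloor$. This is Taylor's theorem.
- **(F2)** There is $c_0\in(0,\min\{1,M\}]$ with the following property. For each $m\ge1$, there are $m+1$ points of $[0,1]^d\times\{0\}^{D-d}$ at which any values of modulus at most $c_0m^{-\beta/d}$ can be interpolated with $\|\phi\|_{\mathcal H}\le M$. Use disjoint smooth bumps on a grid.
- **(F3)** A finite family in $\mathbb R^p$ contains a *spanner*: at most $p$ members of which every member is a linear combination with coefficients in $[-1,1]$. Take a basis of its span of largest volume and apply Cramer's rule [15].

We write $\mathbf 1_j$ for a coordinate vector, $\mathbb I$ for an indicator, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. An unmarked norm or inner product of functions is that of $L^2(\mu)$.

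### 3.1 Two Tower Recommendation Model

Fix integers $p\ge2$ and $1\le d_u\le D_u$, and put $q=p-1$. Users follow a distribution $\mu$ on $[0,1]^{D_u}$ whose support has dimension at most $d_u$. The score of item $j\in[N]$ is
$$r_j(x)=\langle f(x),b_j\rangle,\qquad \|f_l\|_{\mathcal H}\le M\quad(1\le l\le p).$$
There are two versions of the item side.

- **Hölder item tower.** For fixed integers $1\le d_i\le D_i$, the items have covariates $y_j\in[0,1]^{D_i}$, not necessarily distinct, forming a set of dimension at most $d_i$. Then $b_j=\tilde f(y_j)$, with $\|\tilde f_l\|_{\mathcal H}\le M$.
- **Free embeddings, written $d_i=\infty$.** The $b_j\in[-M,M]^p$ are arbitrary. This describes items represented by identifiers, and it contains every model of the first kind.

We observe $n$ independent copies of $(X,J,Y)$. Here $X\sim\mu$, the item $J$ is uniform on $[N]$ and independent of $X$, and
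$$\mathbb E[Y\mid X,J]=r_J(X),\qquad \operatorname{Var}(Y\mid X,J)\le1.$$
This includes *binary ratings* $Y\in\{-1,1\}$ and *Gaussian ratings* with independent $\mathcal N(0,1)$ noise. In the notation of [1], $n=|\Omega|$ and $N=|\mathcal I|$.

Throughout,
$$4\le 4K\le N\le n,\qquad \lambda=K^{-\beta/d_i},$$
so that $\lambda=1$ for free embeddings. Positive constants $c,C$ depend only on $\beta,M,A,p$ and the fixed dimensions. They never depend on $n,N,K$ or $\Delta$.

## 4 Asymptotic Behaviors

We first give two obstructions to retrieval. We then construct a procedure showing that, in the ranges stated below, there are no others. All proofs are deferred to Appendix A.

### 4.1 Problem Formulation and Lower Bounds

A procedure sees the ratings, $\mu$, any item covariates, and the parameters of the class. For each user $x$ it returns a possibly randomized list $\hat S(x)\subset[N]$ with $|\hat S(x)|\le K$. Its score loss is
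$$\ell(x)=\max_{j\in[N]}r_j(x)-\max_{j\in\hat S(x)}r_j(x).$$
A model has *margin* $\Delta$ if, for $\mu$-almost every $x$, one item $j^*(x)$ outscores all others by at least $\Delta$. For a fresh user $X\sim\mu$, define
$$\mathfrak M_K(\Delta)=\inf_{\hat S}\ \sup_{\text{models with margin }\Delta}\mathbb P\big(j^*(X)\notin\hat S(X)\big),\qquad \mathfrak L_K=\inf_{\hat S}\ \sup_{\text{all models}}\mathbb E\,\ell(X).$$
The suprema range over user distributions, catalogs, towers and rating laws. The first quantity is the minimax version of the risk in Theorem 4.6 of [1].

**Theorem 4.1.** *For every $d_i$, finite or infinite, and $0<\Delta\le c\lambda$,*
$$\mathfrak M_K(\Delta)\ge c\min\Big\{1,\ \frac{N}{n\Delta^2}\Big(\frac\lambda\Delta\Big)^{\frac{d_u}{2\beta}}\Big\}.$$
*The bound holds with binary ratings. It holds with Gaussian ratings if $d_u\le4\beta$ or $n\ge N\Delta^{-d_u/\beta}$.*

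The construction hides one polarizing item among $2K$ otherwise neutral items. Some users like it best, others like it least, and its average rating is neutral. A procedure that knew its identity could put it in every list. Finding it, however, requires solving a nonparametric testing problem. The instance has rank two.

**Theorem 4.2.** *If $d_i\ge q$, including $d_i=\infty$, and $0<\Delta\le cK^{-2/q}$, then*
$$\mathfrak M_K(\Delta)\ge c\min\Big\{1,\ \frac{N}{nK}\big(\Delta K^{2/q}\big)^{-2-\frac{d_u}\beta}\Big\}.$$
*The bound holds with binary or Gaussian ratings, even if the item embeddings are known.*

Here $2K$ items lie on a paraboloid. Moving a user embedding by about $\Delta K^{2/q}$ can make any one of them the best.

### 4.2 An Optimal Candidate Generator

The procedure learns item embeddings from the first half of the ratings. It then uses the second half to locate each user approximately, and lists items that cover the remaining uncertainty. We begin with a smoother that needs no lower bound on a density. Put $m_d(\rho)=\max\{1,\rho^{-d/\beta}\}$.

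**Lemma 4.3.** *Let $\nu$ be a probability measure on $[0,1]^D$ whose support has dimension at most $d$, and let $\rho>0$. There are a set $G_\rho$ with $\nu(G_\rho^c)\le n^{-2}$ and an integral operator $\Pi_\rho$ on $L^2(\nu)$ such that*
$$|\Pi_\rho\phi-\phi|\le C\rho\|\phi\|_{\mathcal H}\quad\text{on }G_\rho\text{ for all }\phi,$$
$$\operatorname{tr}(\Pi_\rho\Pi_\rho^*)\le Cm_d(\rho)\log n,\qquad \|\Pi_\rho\Pi_\rho^*\|_{\rm HS}\le C\sqrt{m_d(\rho)}\,\log n.$$

We take $\nu=\mu$ unless stated otherwise. For $v\in\mathbb R^N$, write $r_v=\sum_jv_jr_j$, and use the same convention for other families indexed by items. A batch of $n'$ ratings gives the unbiased estimate
$$\hat\Pi_\rho[v](x)=\frac N{n'}\sum_{t=1}^{n'}v_{J_t}Y_t\,\Pi_\rho(x,X_t)$$
of $\Pi_\rho r_v$, where $\Pi_\rho(\cdot,\cdot)$ is the kernel. Since $\mathbb E[Y^2\mid X,J]\le C$, the variance of $\langle\psi,\hat\Pi_\rho[v]\rangle$ is at most $C(N/n')\|v\|_2^2\|\Pi_\rho^*\psi\|^2$. Thus
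$$\operatorname{Cov}\big(\hat\Pi_\rho[v]\big)\preceq C\frac N{n'}\|v\|_2^2\,\Pi_\rho\Pi_\rho^*. \tag{2}$$

Let $B=\lceil8(p+3)\log n\rceil$, and form $2B$ batches of size $\lfloor n/(4B)\rfloor$ from the first half of the ratings. We may assume $n\ge8B$, because for bounded $n$ our upper bounds follow by enlarging $C$.

**Lemma 4.4.** *Fix a nonempty $I_0\subset[N]$ and a set $G$ of users. Suppose that one rule, applied to each batch, gives estimates $\hat g_j\in L^2(\mu)$ for $j\in I_0$, with means $g_j$, such that:*

1. *the $g_j$ span a space of dimension at most $s$, where $s\ge1$;*
2. *$\|\operatorname{Cov}(\hat g_j)\|_{\rm HS}\le\gamma$;*
3. *$|g_j-r_j|\le\xi$ on $G$;*
4. *$\|g_v\|\le\zeta$ whenever $v$ is supported on $I_0$, $\|v\|_1\le p+1$ and $\sum_jv_jb_j=0$.*

*Then the batches determine anchors $a_1,\dots,a_p\in I_0$ and vectors $\hat b_j\in[-1,1]^p$ for which*
$$e(x):=\max_{j\in I_0}\Big|r_j(x)-\sum_{l=1}^p\hat b_{jl}\,r_{a_l}(x)\Big|\le(p+1)\xi+\bar e(x)\quad\text{on }G, \tag{3}$$
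*where $\|\bar e\|^2\le Cs(s\gamma+\zeta^2)$ with probability at least $1-n^{-2}$.*

This lemma is where the dimension is halved. Estimating $g_j$ would cost the trace of its covariance, which scales like $m_{d_u}(\rho)$. Finding the linear relations among the $g_j$ costs only the Hilbert–Schmidt norm, which scales like $\sqrt{m_{d_u}(\rho)}$.

**Lemma 4.5.** *Let $(\theta_j)$ be a finite nonempty family in $[-1,1]^p$. Let $u_0\in\mathbb R^p$, $\rho>0$, and let $L\ge1$ be an integer. There is a set $S$ of at most $L$ indices such that, for all $u\in\mathbb R^p$,*
$$\max_j\langle u,\theta_j\rangle-\max_{j\in S}\langle u,\theta_j\rangle\le CL^{-2/q}\Big(\rho+\frac{\|u-u_0\|_\infty^2}\rho\Big).$$

A list can therefore tolerate an error of order $\Delta K^{2/q}$ in the user embedding. The next lemma also reduces the variance of the estimated embedding by a factor of order $K$. It does so by always listing the few items whose scores cannot be inferred from many others.

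**Lemma 4.6.** *Suppose that $|[N]\setminus I_0|\le K/4$, that anchors and vectors $\hat b_j$ are given, and that $e$ is defined as in (3). For each $\delta>0$, the second half of the ratings determines lists of size at most $K$ such that, outside a set of $\mu$-measure at most $n^{-2}$,*
$$\ell(x)\le C\Big(\delta+\frac{e(x)^2+Z(x)}\delta\Big).$$
*Here $Z\ge0$ and, conditionally on the first half,*
$$\mathbb E\int Z\,d\mu\le C\,\frac{N\log n}{nK^{1+4/q}}\;m_{d_u}(\delta K^{2/q}).$$

#### 4.2.1 Minimax Rates for Top-K Retrieval

**Theorem 4.7.** *For free item embeddings and $0<\Delta\le c$, put*
$$\Psi=\frac Nn\Big[\Delta^{-2-\frac{d_u}{2\beta}}+\frac1K\big(\Delta K^{2/q}\big)^{-2-\frac{d_u}\beta}\Big].$$
*Then*
$$c\min\{1,\Psi\}\le\mathfrak M_K(\Delta)\le\min\{1,C\Psi\log^2n\}.$$
*The procedure giving the upper bound satisfies $\mathbb P(\ell(X)\ge\Delta)\le C\Psi\log^2n$ in every model, with or without a margin.*

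The two terms are equal at
$$K_*=\Delta^{-\frac{qd_u}{2((q+4)\beta+2d_u)}}.$$
For example, $\beta=1$, $d_u=4$ and $p=3$ give $\Psi=(N/n)(\Delta^{-4}+K^{-7}\Delta^{-6})$. The rate falls like $K^{-7}$ until $K_*=\Delta^{-2/7}$. From there, even listing a quarter of the catalog improves the minimax risk by at most a factor $C\log^2n$.

**Theorem 4.8.** *Suppose that $d_i=\infty$, or that $d_i\ge\max\{d_u/2,q\}$ and $K^{2\beta/d_i}\le n/N$. Put*
$$\varepsilon_1=\Big(\frac N{nK^{d_u/(2d_i)}}\Big)^{\frac{2\beta}{4\beta+d_u}},\qquad \varepsilon_2=K^{-2/q}\Big(\frac N{nK}\Big)^{\frac\beta{2\beta+d_u}}.$$
*Then*
$$c(\varepsilon_1+\varepsilon_2)\le\mathfrak L_K\le C(\varepsilon_1+\varepsilon_2)\log^4n.$$

In this range the two intrinsic dimensions do not enter through their maximum. The user dimension sets the exponents of $n$. The item dimension sets how quickly a longer list lowers the testing term.

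## 5 Summary and Outlook

Top-$K$ retrieval has two statistical costs in the settings studied here. One is the cost of locating a user among known items, which a longer list reduces quickly. The other is the cost of discovering which items appeal strongly to some users. With free item embeddings, no list of size at most $N/4$ reduces the order of this second cost. It remains open whether a practical training objective attains both rates.

## Appendix A: Deferred Proofs

Both lower bounds use two observations.

First, let $P,Q_1,\dots,Q_{2K}$ be laws of the data with $\mathbb E_P(dQ_j/dP)^2\le9/8$, and let $S$ be any list of size at most $K$. Cauchy–Schwarz gives $Q_j(j\in S)\le(\frac98P(j\in S))^{1/2}$. The average of $P(j\in S)$ over $j$ is at most $1/2$. By concavity,
$$\frac1{2K}\sum_{j=1}^{2K}Q_j(j\notin S)\ge1-\sqrt{9/16}=\frac14. \tag{4}$$

Second, let $\Lambda_s$ be the likelihood ratio of a rating with mean $s$ against a rating with mean $0$. Then $\mathbb E_0[\Lambda_s\Lambda_t]=\psi(st)$, where $\psi(z)=1+z$ for binary ratings and $\psi(z)=e^z$ for Gaussian ratings.

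### A.1 Proof of Theorem 4.1

**Construction.** For finite $d_i$, apply (F2) with $2K+2$ points. Put items $1,\dots,2K+1$ at distinct points and all other items at the last point. For a constant $c_1\le1$, any embedding coordinates of modulus at most $c_1\lambda$ at these points are then admissible. The same holds for free embeddings.

For a hidden index $j\in[2K]$, set
$$b_{2K+1}=c_1\lambda\mathbf 1_1,\qquad b_j=c_1\lambda\mathbf 1_2,$$
and let all other embeddings be zero.

Assume $\Delta\le c_0c_1\lambda/2$, and put $m=\lfloor(c_0c_1\lambda/(2\Delta))^{d_u/\beta}\rfloor\ge1$. Take user points $x_0,\dots,x_m$ from (F2). Give $x_0$ mass $1-w$ and each other point mass $w/m$, where $w\in(0,1]$ is chosen below. For $\omega\in\{-1,0,1\}^m$ and $\omega_0=0$, (F2) gives an admissible user tower with
$$f_1\equiv\frac\Delta{c_1\lambda},\qquad f_2(x_a)=\frac{2\Delta\omega_a}{c_1\lambda},$$
and all other coordinates zero.

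At $x_a$, item $2K+1$ scores $\Delta$, item $j$ scores $2\Delta\omega_a$, and the rest score $0$. The margin is $\Delta$, and $j$ is best exactly when $\omega_a=1$. Neither $\mu$ nor the catalog depends on $(j,\omega)$.

Draw $j$ uniformly. Draw the $\omega_a$ independently, equal to each of $\pm1$ with probability $\alpha/2$ and to $0$ otherwise. Let $Q_{j,a}$ be the law of the data given $j$ and $\omega_a=1$. Let $P$ be the law when $\omega=0$, which does not depend on $j$.

**Second moment.** Put $\theta=4\Delta^2\le1$, $\tau=nw/(Nm)$ and $\kappa=1/100$. Suppose that
$$\tau\theta\le\kappa,\qquad m\alpha^2\tau^2\theta^2\le\kappa,\qquad\text{and, for Gaussian ratings,}\quad m\alpha^2\tau\theta^2\le\kappa. \tag{5}$$
Let $\omega,\omega'$ be independent draws conditioned on $\omega_a=\omega'_a=1$, and put $U_b=\psi(\theta\omega_b\omega_b')-1$. Then
$$\mathbb E_P\Big(\frac{dQ_{j,a}}{dP}\Big)^2=\mathbb E\Big(1+\frac w{Nm}\sum_{b=1}^mU_b\Big)^n\le\prod_{b=1}^m\mathbb Ee^{\tau U_b}.$$

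We always have $|U_b|\le2\theta$. For $b\ne a$, the variable $U_b$ is nonzero with probability $\alpha^2$. Its mean is $0$ for binary ratings and $\alpha^2(\cosh\theta-1)\le\alpha^2\theta^2$ for Gaussian ratings. Since $e^z\le1+z+2z^2$ for $|z|\le2$,
$$\mathbb Ee^{\tau U_b}\le\exp\big(\tau\,\mathbb EU_b+8\alpha^2\tau^2\theta^2\big)\qquad(b\ne a).$$
The factor with $b=a$ is at most $e^{2\kappa}$. By (5), the product is at most $e^{11\kappa}<9/8$.

Apply (4) to $\hat S(x_a)$ for each $a\ge1$. The miss probability, averaged over the prior, is at least $w\alpha/8$.

**Choice of parameters.** For binary ratings, take
$$\alpha=1,\qquad w=\min\{1,\kappa N\sqrt m/(n\theta)\}.$$
Then $\tau\theta\le\kappa/\sqrt m$, so (5) holds.

The same choice works for Gaussian ratings when $\sqrt m\,\theta\le1$. This is always the case if $d_u\le4\beta$, because then $m\le(2\Delta)^{-4}$.

In the remaining Gaussian case, $\sqrt m\,\theta>1$ and $n\ge N\Delta^{-d_u/\beta}\ge Nm$. Take $\alpha=1/(\sqrt m\,\theta)$ and $w=\kappa Nm/n$. Then $\tau=\kappa$, and (5) holds again.

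In all cases $w\alpha\ge\min\{1,\kappa N\sqrt m/(n\theta)\}$. Since $m\ge c(\lambda/\Delta)^{d_u/\beta}$, the theorem follows. ∎

### A.2 Proof of Theorem 4.2

Let $k=\lceil(2K)^{1/q}\rceil$. Choose distinct points $z_1,\dots,z_{2K}$ of $\{1/k,\dots,1\}^q$, and set $z_j=0$ for $j>2K$. Put
$$b_j=c_2\big(z_j,-\|z_j\|_2^2/2\big).$$
For finite $d_i\ge q$, give item $j$ the covariate $(z_j,0,\dots,0)$. The item tower is then a fixed quadratic polynomial. In either version of the model it is admissible for small $c_2$.

Put $t=2k^2\Delta$, which is of order $\Delta K^{2/q}$. By the assumption on $\Delta$, we may suppose $t\le\min\{c_0c_2,1/q\}$. Let $m=\lfloor(c_0c_2/t)^{d_u/\beta}\rfloor$, and take $x_0,\dots,x_m$ and $\mu$ as in A.1, now with
$$w=\min\Big\{1,\frac{mN}{10\,nKq^2t^2}\Big\}.$$

Draw labels $\omega_1,\dots,\omega_m$ independently and uniformly from $[2K]$, and put $\omega_0=1$. By (F2), an admissible tower has $f(x_a)=(t/c_2)(z_{\omega_a},1)$. Its scores are
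$$r_j(x_a)=\frac t2\big(\|z_{\omega_a}\|_2^2-\|z_{\omega_a}-z_j\|_2^2\big).$$
Thus item $\omega_a$ is best at $x_a$, with margin at least $t/(2k^2)=\Delta$. Also $|r_j(x_a)|\le qt/2\le1/2$.

Fix $a\ge1$ and condition on the other labels. Let $Q_j$ be the law of the data when $\omega_a=j$. Let $P$ be the law obtained by setting all scores at $x_a$ to zero. Only $2K$ items can have nonzero scores, and $\psi(z)-1\le2z$ on $[0,1]$. Hence
$$\mathbb E_P\Big(\frac{dQ_j}{dP}\Big)^2\le\Big(1+\frac wm\cdot\frac{2K}N\cdot\frac{q^2t^2}2\Big)^n\le e^{1/10}<\frac98.$$
By (4), the average miss probability is at least $w/4$. Since $m\ge ct^{-d_u/\beta}$, this is the claimed bound. ∎

### A.3 Proofs of the Lemmas

**Proof of Lemma 4.3:** Put $h=\min\{1,\rho^{1/\beta}\}$. Partition the support into at most $Am_d(\rho)$ Borel cells of diameter at most $2h$. Let $s_0$ be the dimension of the space of polynomials of degree at most $\lfloor\beta\rfloor$.

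For a subset $Q$ of a cell with $\nu(Q)>0$, let $k_Q$ be the kernel of the orthogonal projection in $L^2(\nu)$ onto these polynomials restricted to $Q$. Then
$$\int k_Q(x,x')^2\,d\nu(x')=k_Q(x,x),\qquad \int k_Q(x,x)\,d\nu(x)\le s_0.$$
By finite dimensionality, $k_Q$ reproduces all these polynomials on $Q$ outside one null set.

Let $Q'=\{x\in Q:k_Q(x,x)>2s_0/\nu(Q)\}$. Markov's inequality gives $\nu(Q')\le\nu(Q)/2$. For $x\in Q\setminus Q'$, Cauchy–Schwarz gives
$$\int|k_Q(x,x')|\,d\nu(x')\le\sqrt{2s_0}. \tag{6}$$

Starting from each cell $Q_0$, define $Q_{t+1}=Q_t'$ for $0\le t<T_0=\lceil2\log_2n\rceil$, discarding sets of measure zero. For $x\in Q_t\setminus Q_{t+1}$, set $\Pi_\rho(x,\cdot)=k_{Q_t}(x,\cdot)$, and set the kernel to zero elsewhere. Let $G_\rho$ be the union of these layers with the null sets removed. Then $\nu(G_\rho^c)\le2^{-T_0}\le n^{-2}$. Polynomial reproduction, (F1) and (6) give the approximation bound.

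Let $H_t$ be the union of the sets $Q_t\setminus Q_{t+1}$ over all cells. Let $P_t$ be the sum over cells of the projections with kernels $k_{Q_t}$. It is an orthogonal projection of rank at most $Cm_d(\rho)$. The $H_t$ are disjoint, so
$$\Pi_\rho=\sum_{t<T_0}\mathbb I_{H_t}P_t,\qquad \Pi_\rho^*\Pi_\rho=\sum_{t<T_0}P_t\,\mathbb I_{H_t}P_t.$$
Each summand on the right is a positive contraction of rank at most $Cm_d(\rho)$. Both norm bounds follow, since $\Pi_\rho\Pi_\rho^*$ and $\Pi_\rho^*\Pi_\rho$ have the same nonzero eigenvalues. ∎

**Proof of Lemma 4.4:** Group the batches into $B$ pairs. For one pair, write the estimates as $\hat g_j=g_j+z_j$ and $\hat g_j'=g_j+z_j'$. Let $P$ be the orthogonal projection onto the span of the $g_j$. The statistic $T(v)=\langle\hat g_v,\hat g'_v\rangle$ satisfies
$$T(v)-\|g_v\|^2=\langle g_v,Pz_v+Pz_v'\rangle+\langle z_v,z_v'\rangle.$$

For a nonempty $U\subset I_0$ with $|U|\le p+1$, put
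$$W_U=\sum_{j\in U}\big(\|Pz_j\|^2+\|Pz_j'\|^2\big)+\sum_{j,l\in U}|\langle z_j,z_l'\rangle|.$$
For every $v$ supported on $U$ with $\|v\|_1\le p+1$,
$$\big|T(v)-\|g_v\|^2\big|\le\tfrac12\|g_v\|^2+(p+1)^2W_U.$$

Let $\Gamma_j=\operatorname{Cov}(\hat g_j)$. Then $\mathbb E\|Pz_j\|^2=\operatorname{tr}(P\Gamma_j)\le s\gamma$. Independence of the two batches gives $\mathbb E\langle z_j,z_l'\rangle^2=\operatorname{tr}(\Gamma_j\Gamma_l)\le\gamma^2$. By Markov's inequality, $(p+1)^2W_U\le\eta:=Cs\gamma$ with probability at least $3/4$.

By Hoeffding's inequality, this holds for more than half of the pairs, except with probability $e^{-B/8}$. There are at most $n^{p+1}$ sets $U$. Let $\hat T(v)$ be the median of $T(v)$ over the pairs. With probability at least $1-n^{-2}$,
$$\tfrac12\|g_v\|^2-\eta\le\hat T(v)\le\tfrac32\|g_v\|^2+\eta \tag{7}$$
for all these $U$ and $v$ simultaneously.

Choose the anchors, with repetition allowed, and the $\hat b_j\in[-1,1]^p$ to minimize
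$$\max_{j\in I_0}\hat T(v^j),\qquad v^j=\mathbf 1_j-\sum_{l=1}^p\hat b_{jl}\mathbf 1_{a_l}.$$
The objective is continuous on a compact set, so a measurable minimizer exists.

By (F3), applied to the true $b_j$, one feasible choice has $\sum_{j'}v^j_{j'}b_{j'}=0$ for every $j$. Condition 4 and (7) show that the minimum is at most $\frac32\zeta^2+\eta$. Using (7) again, the minimizer satisfies $\|g_{v^j}\|^2\le3\zeta^2+4\eta$ for every $j$.

Put $\bar e=\max_j|g_{v^j}|$. Condition 3 gives (3). If $(\phi_a)$ is an orthonormal basis of the span of the $g_j$, then almost everywhere
$$\bar e^{\,2}\le(3\zeta^2+4\eta)\sum_a\phi_a^2.$$
Integrating completes the proof. ∎

**Proof of Lemma 4.5:** Let $j(u)$ be a maximizer of $\langle u,\theta_j\rangle$, and call the left side of the claimed inequality the *loss* of $S$ at $u$.

*One scale.* Fix $t>0$ and an integer $k\ge1$. We find at most $2pk^q$ indices with loss at most $4qt/k^2$ on the cube $Q=u_0+[-t,t]^p$.

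Consider a facet of $Q$, and let a bar denote deletion of the coordinate that is constant on it. Map the facet into $[-2,2]^q$ by
$$z(u)=(\bar u-\bar u_0)/t+\bar\theta_{j(u)}.$$
Divide $[-2,2]^q$ into $k^q$ equal cubes. For each cube that meets the image, choose one $u'$ mapped into it and keep $j(u')$.

Suppose that $z(u)$ and $z(u')$ lie in the same cube. Optimality of $j(u')$ and the inequality $\langle a,b\rangle\le\|a+b\|_2^2/4$ give
$$\langle u,\theta_{j(u)}-\theta_{j(u')}\rangle\le\langle\bar u-\bar u',\bar\theta_{j(u)}-\bar\theta_{j(u')}\rangle\le\frac t4\|z(u)-z(u')\|_2^2\le\frac{4qt}{k^2}.$$
Do this for all $2p$ facets. Every nonzero $u\in Q$ equals $\sigma u'$ for some $u'\in\partial Q$ and $0<\sigma\le1$. The loss is positively homogeneous, so the bound holds throughout $Q$.

*All scales.* Put $k_*=(L/(16p))^{1/q}$. For $l\ge0$, let $t_l=2^l\rho$ and $k_l=\lfloor k_*2^{-l/2}\rfloor$. Let $S$ contain $j(u_0)$ and the sets constructed above for all $(t_l,k_l)$ with $k_l\ge1$. Their total size is at most $(L/8)\sum_{l\ge0}2^{-l/2}<L/2$, so $|S|\le L$.

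Given $u$, take the least $l$ with $\|u-u_0\|_\infty\le t_l$. If $k_l\ge1$, the loss is at most $16q\,t_l2^l/k_*^2$. If $k_l=0$, the index $j(u_0)$ has loss at most $2pt_l\le2p\,t_l2^l/k_*^2$. Finally,
$$t_l2^l=t_l^2/\rho\le\max\{\rho,\,4\|u-u_0\|_\infty^2/\rho\}.$$
This proves the inequality.

For each fixed $S$, the set of $u_0$ for which the inequality holds is closed. Taking the first valid $S$ therefore gives a measurable choice. ∎

**Proof of Lemma 4.6:** Put $s_j=\sum_l\hat b_{jl}r_{a_l}$. This depends linearly on $\hat b_j$, and $|s_j-r_j|\le e$ for $j\in I_0$.

*Items that are always listed.* Let $k=1+\lfloor K/(4p)\rfloor$. Choose $F_1,\dots,F_k$ successively, with $F_t$ a spanner of the vectors $\hat b_j$ indexed by $I_0\setminus(F_1\cup\dots\cup F_{t-1})$. Put
$$I_1=I_0\setminus(F_1\cup\dots\cup F_{k-1}).$$
At most $K/2$ items lie outside $I_1$. We put them in every list.

*Locating the user.* Since $F_k$ is a spanner for $I_1$,
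$$s_j(x)=\langle u(x),\theta_j\rangle\quad(j\in I_1),\qquad u(x)=(s_a(x))_{a\in F_k},$$
with known $\theta_j\in[-1,1]^p$. We pad with zeros if $|F_k|<p$.

For $a\in F_k$, expand $\hat b_a$ in each of the disjoint spanners $F_1,\dots,F_k$ and average the expansions. This gives weights $w^a$ with
$$\hat b_a=\sum_jw^a_j\hat b_j,\qquad\|w^a\|_1\le p,\qquad\|w^a\|_2^2\le p/k\le4p^2/K.$$
In particular, $|r_{w^a}-s_a|\le pe$ and $\|r_{w^a}\|_{\mathcal H}\le C$.

Set $\rho=\delta K^{2/q}$, and compute $\hat u_a=\hat\Pi_\rho[w^a]$ from the second half of the ratings. Put $V=\sum_{a\in F_k}(\hat u_a-\Pi_\rho r_{w^a})^2$. Lemma 4.3 and (2) give
$$\|\hat u-u\|_\infty^2\le C(e^2+\rho^2+V)\ \text{ on }G_\rho,\qquad \mathbb E\int V\,d\mu\le C\frac{N\log n}{nK}\,m_{d_u}(\rho).$$

*Completing the list.* Apply Lemma 4.5 to $(\theta_j)_{j\in I_1}$ with $u_0=\hat u(x)$ and $L=\lceil K/2\rceil$, and add the resulting items. The list has at most $\lfloor K/2\rfloor+\lceil K/2\rceil=K$ items.

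If a best item lies outside $I_1$, the loss is zero. Otherwise, on $G_\rho$,
$$\ell\le2e+CK^{-2/q}\Big(\rho+\frac{e^2+V}\rho\Big)\le C\Big(\delta+\frac{e^2+K^{-4/q}V}\delta\Big),$$
where we used $2e\le\delta+e^2/\delta$. Take $Z=K^{-4/q}V$. ∎

### A.4 Proof of Theorem 4.7

**Lower bound.** Theorem 4.1 with $\lambda=1$ gives the first term of $\Psi$. Theorem 4.2 gives the second when $\Delta K^{2/q}\le c$. Otherwise the second term is at most $CN/n$, which is bounded by a constant times the first.

**Upper bound.** Let $\delta=c_3\Delta$, with $c_3\le1$ chosen below. Apply Lemma 4.4 with
$$I_0=[N],\qquad G=G_\delta,\qquad\hat g_j=\hat\Pi_\delta[\mathbf 1_j].$$
The means $g_j=\sum_lb_{jl}\Pi_\delta f_l$ are linear in $b_j$, so we may take $s=p$ and $\zeta=0$. By Lemma 4.3 and (2), we may take
$$\xi=C\delta,\qquad\gamma=C\frac Nn\,\delta^{-d_u/(2\beta)}\log^2n.$$
Here we used that $0\preceq\Gamma\preceq\Gamma'$ implies $\|\Gamma\|_{\rm HS}\le\|\Gamma'\|_{\rm HS}$.

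By Lemma 4.6, outside a set of users of measure at most $2n^{-2}$,
$$\ell\le C_1\delta+C_1(\bar e^{\,2}+Z)/\delta,$$
where $C_1\ge1$ does not depend on $c_3$. Take $c_3=1/(2C_1)$. Markov's inequality, on the event of Lemma 4.4, gives
$$\mathbb P(\ell(X)\ge\Delta)\le\frac3{n^2}+\frac{CN\log^2n}{n\Delta^2}\Big[\Delta^{-\frac{d_u}{2\beta}}+\frac{1+(\Delta K^{2/q})^{-d_u/\beta}}{K^{1+4/q}}\Big]\le C\Psi\log^2n.$$
Under margin $\Delta$, a miss implies $\ell\ge\Delta$. ∎

### A.5 Proof of Theorem 4.8

The definitions and assumptions give $n^{-1/2}\le\varepsilon_1\le\lambda$ and $\varepsilon_2K^{2/q}\le1$, together with
$$\varepsilon_1^2=\frac Nn\Big(\frac\lambda{\varepsilon_1}\Big)^{\frac{d_u}{2\beta}},\qquad \varepsilon_2^2=\frac N{nK^{1+4/q}}\,m_{d_u}(\varepsilon_2K^{2/q}). \tag{8}$$

**Lower bound.** We have $\mathfrak L_K\ge\Delta\,\mathfrak M_K(\Delta)$. Use Theorem 4.1 with $\Delta=c\varepsilon_1$ and Theorem 4.2 with $\Delta=c\varepsilon_2$. By (8), the miss probability is at least a positive constant in both cases.

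**Upper bound.** We verify the conditions of Lemma 4.4 with
$$|[N]\setminus I_0|\le\frac K4,\quad\mu(G^c)\le\frac{C\log n}{n^2},\quad s\le C\log n,\quad\xi,\zeta\le C\varepsilon_1\log n,\quad\gamma\le C\varepsilon_1^2\log^6n. \tag{9}$$
For free embeddings, the estimates of A.4 at resolution $\varepsilon_1$ already satisfy (9). Suppose now that $d_i$ is finite.

*Smoothing across items.* Let $T=1+\lfloor\log_2(1/\lambda)\rfloor$, so that $1/\lambda<2^T\le2/\lambda$ and $T\le C\log n$. For $0\le l<T$, apply Lemma 4.3 to $\nu=N^{-1}\sum_j\delta_{y_j}$ with $\rho=2^{-l}$. Its exceptional set contains no item, since $n^{-2}<1/N$.

Let $w^{j,l}\in\mathbb R^N$ have as its $j'$-th entry the resulting kernel at $(y_j,y_{j'})$, divided by $N$. The approximation and trace bounds give
$$\Big\|\sum_{j'}w^{j,l}_{j'}b_{j'}-b_j\Big\|_\infty\le C2^{-l},\qquad\sum_j\|w^{j,l}\|_2^2\le C2^{ld_i/\beta}\log n.$$
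Also put $w^{j,-1}=0$ and $w^{j,T}=\mathbf 1_j$.

The numbers $\sum_{l=0}^{T-1}2^{-ld_i/\beta}\|w^{j,l}\|_2^2$ sum over $j$ to at most $C\log^2n$. Hence they are at most $4C\log^2n/K$ on a set $I_0$ that omits at most $K/4$ items. This set depends only on the catalog and the parameters.

Put $v^{j,l}=w^{j,l}-w^{j,l-1}$, so that $\sum_{l=0}^Tv^{j,l}=\mathbf 1_j$. For $j\in I_0$ and $0\le l\le T$,
$$\|r_{v^{j,l}}\|_{\mathcal H}\le C2^{-l},\qquad\|v^{j,l}\|_2^2\le C\,\frac{2^{ld_i/\beta}\log^2n}K. \tag{10}$$
For $l=T$, the second bound uses $2^{Td_i/\beta}\ge K$.

*Smoothing across users.* Let $G=\bigcap_{l=0}^TG_{2^l\varepsilon_1}$, and define on each batch
$$\hat g_j=\mathbb I_G\sum_{l=0}^T\hat\Pi_{2^l\varepsilon_1}[v^{j,l}].$$
The means lie in the span of the $p(T+1)$ functions $\mathbb I_G\Pi_{2^l\varepsilon_1}f_a$. By (10), each level contributes bias at most $C\varepsilon_1$ on $G$, so we may take $\xi=C(T+1)\varepsilon_1$. The means vanish off $G$, so we may take $\zeta=(p+1)\xi$.

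The covariance of a sum of $T+1$ random elements is at most $T+1$ times the sum of their covariances. Multiplication by $\mathbb I_G$ does not increase its Hilbert–Schmidt norm. Since $2^l\varepsilon_1\le2$, Lemma 4.3, (2) and (10) give
$$\|\operatorname{Cov}(\hat g_j)\|_{\rm HS}\le C(T+1)\frac{N\log^4n}n\sum_{l=0}^T\frac{2^{ld_i/\beta}}K\,(2^l\varepsilon_1)^{-\frac{d_u}{2\beta}}.$$
Because $d_i\ge d_u/2$, the summands are nondecreasing in $l$. The last is at most $C(\lambda/\varepsilon_1)^{d_u/(2\beta)}$. By (8), the whole expression is at most $C\varepsilon_1^2\log^6n$. This proves (9).

*Conclusion.* Lemma 4.4 now gives $\int_Ge^2\,d\mu\le C\varepsilon_1^2\log^8n$ with probability at least $1-n^{-2}$. Apply Lemma 4.6 with $\delta=(\varepsilon_1+\varepsilon_2)\log^4n$. Since $\delta\ge\varepsilon_2$, (8) gives $\mathbb E\int Z\,d\mu\le C\varepsilon_2^2\log n$. On the exceptional sets we use $\ell\le2pM^2$. Therefore
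$$\mathbb E\,\ell(X)\le C\delta+C\,\frac{\varepsilon_1^2\log^8n+\varepsilon_2^2\log n}\delta+\frac{C\log n}{n^2}\le C\delta.\qquad∎$$

## Appendix B: Limitations

**The procedure.** It uses uniform exposure and knowledge of $\mu$, $\beta$ and the dimensions. In Theorem 4.7 it also uses $\Delta$. It searches exhaustively over anchors, and we make no claim of computational efficiency. We do not determine whether the least squares estimator of [1] attains these rates.

**The noise.** Our class allows the conditional variance to depend on the score, as it does for binary ratings, whereas [1] assumes identically distributed additive noise. For Gaussian ratings alone, both minimax theorems remain sharp when $d_u\le4\beta$. Theorem 4.7 also remains sharp when $n\ge N\Delta^{-d_u/\beta}$. The other Gaussian cases are not settled here.

**The range of parameters.** Constants depend on $p$, which is fixed. For Hölder item towers, Theorem 4.7 gives only an upper bound, and we do not determine $\mathfrak L_K$ outside the range of Theorem 4.8. The lower bounds are worst-case statements: their user distributions may depend on $n$, and their catalogs may contain many identical items. A fixed instance can be learned faster.
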